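# On the sublinear rate of convergence of the conjugate gradient method in Hilbert space: sharp summed and two-sided estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sublinear convergence of the conjugate gradient method is studied for a strictly positive self-adjoint operator $B$, with initial error $e_0$ in the range of $B^s$, $s>0$. For bounded $B$, a weighted sum of all the squared errors is estimated by $\|B\|^{2s}\|B^{-s}e_0\|^2$, with explicit weights none of which can be increased. For integer $2s$, an infinite series of later errors is added to the estimate of Axelsson and Karátson with no loss in its constant. For possibly unbounded $B$, and $e_0$ in the domain of all its powers, $\|B^{-s}e_0\|^2$ is compared in both directions with an integral of the error curve, and both best constants are found for every $s>0$. The lower estimate of this integral assumes that the iteration converges, which is automatic for bounded $B$. Elliptic operators serve as examples.

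## 1 Introduction

When a positive operator has infinite condition number, the conjugate gradient method (CGM) of Hestenes and Stiefel [8] need not converge linearly. Its speed then depends on the regularity of the initial error. Axelsson and Karátson [3], extending the matrix results of [2], estimated the $k$th error in the energy norm by $(s/(k+s))^{2s}\|B\|^s\|B^{-s}e_0\|$ for $s=1/2,1,3/2,\dots$ They also gave a version for unbounded operators. The order $k^{-2s}$ is valid and worst-case optimal for every real $s>0$ by the work of Nemirovskii and Polyak [15]; see also [4, 6]. A second group of results, due to Nemirovskii [14] and developed in [5, 6, 9], measures the progress of the iteration by the sum of the reciprocal Ritz values.

These estimates deal with one step at a time. The worst initial vector, however, changes with $k$, and no single problem is nearly worst at all steps. This paper gives sharp estimates for the whole error sequence, in two forms.

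For bounded operators we estimate a series $\sum w_k\|e_k\|^2$ whose explicit weights are of order $k^{4s-1}$. Termwise use of the earlier bounds gives a divergent series here. None of our weights can be increased. For the values of $s$ treated in [3] we also obtain an inequality that reduces to the estimate of [3] when all terms but the first are dropped.

For general operators we plot the squared errors against the sum of the reciprocal Ritz values. We estimate a weighted integral of this curve by $\|B^{-s}e_0\|^2$ from above and, if the iteration converges, from below. The norm of $B$ does not appear, and the two best constants are
$$
\frac1{2s+1}\qquad\text{and}\qquad\frac{\Gamma(2s+1)^2}{(2s+1)^{2s}} .
$$
One consequence is a smaller constant, for every $s$, in the single-step estimate that follows from [9].

Some qualitative counterparts are known. For $s=1/2$, summability and little-$o$ results were proved for Nesterov's method in [1, 16]. In the theory of Krein strings [10, 12], integrability of the spectral measure is characterized through the mass distribution, and this point of view suggested Section 4. The case $s=1/2$ of our two-sided estimate is an identity that goes back to [8]. The contribution here is the exact weights and constants for all $s$. The superlinear phase, also treated in [3], is not considered.

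## 2 The rate of convergence at a single step

This section fixes the notation and recalls the results with which ours are compared.

**(a) The setting**

Consider an equation $Bx=b$. Typically $B=C^{-1}A$ is a preconditioned operator, acting in the energy space $H_A$ of $A$. We use only the following assumptions, which are in force throughout.

- $B$ is self-adjoint in a real Hilbert space $H_A$, and $\langle Bv,v\rangle_A>0$ for $0\ne v\in D(B)$.
- The initial error $e_0\neq0$ belongs to $D(B^n)$ for all $n\in\mathbb N$. For bounded $B$ this is no restriction.

Let $\mu$ be the spectral measure of $B$ and $e_0$, and put $d\rho=\lambda\,d\mu$. Both are measures on $(0,\infty)$ with finite moments. Every such $\mu$ occurs: take multiplication by $\lambda$ in $L^2(\mu)$ and $e_0=1$. We write
$$
\nu=2s,\qquad \epsilon_k=\|e_k\|_A^2,\qquad Q_\nu=\int\lambda^{-\nu}d\mu=\|B^{-s}e_0\|_A^2 ,
$$
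where $Q_\nu=\infty$ if $e_0\notin R(B^s)$.

Let $\pi_k^1$ be the set of polynomials of degree at most $k$ with value $1$ at $0$. The errors of the CGM iterates $x_k$ are $e_k=P_k(B)e_0$, where
$$
\epsilon_k=\int P_k^2\,d\mu=\min_{P\in\pi_k^1}\int P^2d\mu. \tag{1}
$$
The condition for the minimum reads
$$
\int P_k\,q\,d\mu=\epsilon_k\,q(0)\qquad(\deg q\le k). \tag{2}
$$
In particular, $\epsilon_k-\epsilon_{k+1}=\|x_{k+1}-x_k\|_A^2$.

Let $N\le\infty$ be the number of points in the support of $\mu$. If $N<\infty$, then $\epsilon_k=0$ for $k\ge N$, and we consider $P_k$ only for $k\le N$. By (2), $P_k$ is the $k$th orthogonal polynomial of $\rho$. Its zeros $\theta_{j,k}>0$ are the Ritz values. We put
$$
t_k=-P_k'(0)=\sum_{j=1}^k\frac1{\theta_{j,k}} .
$$

**(b) Earlier estimates**

Let $E_{k,s}=\min_{P\in\pi_k^1}\max_{0\le\lambda\le1}|\lambda^sP(\lambda)|$.

**Theorem 1** ([2]; [3, Theorems 2 and 5]). *Let $k\ge1$ and $s=1/2,1,3/2,\dots$ Then $E_{k,s}\le (s/(k+s))^{2s}$. Hence, for bounded $B$,*
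$$
\Big(\frac{k+s}{s}\Big)^{4s}\|e_k\|_A^2\le\|B\|_A^{2s}\,\|B^{-s}e_0\|_A^2. \tag{3}
$$

In the notation of [3], the right side is $\kappa_{-s}(B,e_0)_A^2\,\|e_0\|_A^2$. For unbounded $B$, Theorem 7 of [3] replaces $\|B\|_A$ by the norm of the restriction of $B$ to a subspace $V_k$ containing $e_0,Be_0,\dots,B^ke_0$.

**Theorem 2** ([9, Proposition 4.6 and Lemma 4.7], based on [14]). *If $N<\infty$, then $\epsilon_k\le\int e^{-t_k\lambda}d\mu$. Hence, for $\nu>0$ and $1\le k\le N$,*
$$
\epsilon_k\le(\nu/e)^\nu\,t_k^{-\nu}\,Q_\nu. \tag{4}
$$

**(c) Two classical tools**

Both can be found in [17]. We write $(a)_k=a(a+1)\cdots(a+k-1)$.

*Jacobi measures.* Let $d\mu=\lambda^{a-1}(1-\lambda)^{b-1}d\lambda$ on $(0,1)$, with $a,b>0$. Rodrigues' formula is
$$
P_k(\lambda)=\frac{\lambda^{-a}(1-\lambda)^{1-b}}{(a+1)_k}\,\frac{d^k}{d\lambda^k}\big[\lambda^{k+a}(1-\lambda)^{k+b-1}\big].
$$
Integration by parts in $\epsilon_k=\int P_k\,d\mu$, and expansion at $0$, give
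$$
\epsilon_k=\frac{k!}{(a+1)_k}\,\frac{\Gamma(a)\Gamma(k+b)}{\Gamma(k+a+b)},\qquad t_k=\frac{k(k+a+b)}{a+1}. \tag{5}
$$
We call the case $b=1$, $a=\nu+\delta$, $0<\delta\le1$, the *model problem*. It satisfies
$$
Q_\nu=\frac1\delta,\qquad \epsilon_k\sim\frac{\Gamma(a+1)^2}{a}\,k^{-2a},\qquad t_k\sim\frac{k^2}{a+1}\qquad(k\to\infty), \tag{6}
$$
uniformly in $\delta$. Since $\delta\sum_k k^{-1-2\delta}\to1/2$, for each fixed $k_0\ge1$ we get
$$
\lim_{\delta\to0}\ \frac1{Q_\nu}\sum_{k\ge k_0}2\nu k^{2\nu-1}\epsilon_k=\Gamma(\nu+1)^2. \tag{7}
$$

*Gauss rules.* Let $\mu^{(n)}$ be the $n$-point Gauss rule of $\mu$, with $\mu^{(n)}=\mu$ if $N\le n$. It is a positive measure on $(0,\infty)$ and agrees with $\mu$ on polynomials of degree at most $2n-1$. Thus $\mu^{(n+1)}$ and $\mu$ have the same $P_k,\epsilon_k,t_k$ for $k\le n$. The even derivatives of $\lambda^{-\nu}$ are positive, so on $(0,\infty)$ this function lies above its Hermite interpolant at the nodes. Therefore
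$$
\int\lambda^{-\nu}d\mu^{(n)}\le Q_\nu. \tag{8}
$$

## 3 The case of a bounded operator

**Definition 1.** For $\nu=2s>0$ let $w_0=1$ and
$$
w_k=\binom{k+\nu}{k}^2-\binom{k+\nu-1}{k-1}^2=\nu(2k+\nu)\Big(\frac{(\nu+1)_{k-1}}{k!}\Big)^2\qquad(k\ge1).
$$

Thus $w_k\sim2\nu k^{2\nu-1}/\Gamma(\nu+1)^2$, and $w_k=2k+1$ for $s=1/2$.

Like Brakhage [4], we use Jacobi polynomials for comparison in (1). We choose them so that their weighted squares add up exactly to $\lambda^{-\nu}$.

**Proposition 1.** *For every $\nu>0$ there are polynomials $R_k\in\pi_k^1$ such that*
$$
\sum_{k=0}^\infty w_kR_k(\lambda)^2=\lambda^{-\nu}\qquad(0<\lambda\le1). \tag{9}
$$

**Proof.** The Jacobi polynomials
$$
q_n(t)=\frac{t^{-\nu-1}}{n!}\frac{d^n}{dt^n}\big[t^{n+\nu+1}(1-t)^n\big]
$$
form an orthogonal basis of $L^2((0,1),t^{\nu+1}dt)$, with squared norms $1/(2n+\nu+2)$. Integrating by parts $n$ times,
$$
\int_0^1q_n\,dt=\frac{(\nu+1)_n}{n!}\int_0^1(1-t)^ndt=\frac{(\nu+1)_n}{(n+1)!}.
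$$
Put $R_0=1$ and $R_k(\lambda)=\int_\lambda^1q_{k-1}\,dt\big/\int_0^1q_{k-1}\,dt$ for $k\ge1$. Parseval's identity for the function $t^{-\nu-1}\mathbf 1_{(\lambda,1)}(t)$ gives
$$
\frac{\lambda^{-\nu}-1}{\nu}=\sum_{k\ge1}(2k+\nu)\Big(\int_\lambda^1q_{k-1}\,dt\Big)^2=\frac1\nu\sum_{k\ge1}w_kR_k(\lambda)^2 .\qquad\square
$$

**Theorem 3.** *Let $s>0$ be real.*

*(i) If $B$ is bounded and $e_0\in R(B^s)$, then*
$$
\sum_{k=0}^\infty w_k\|e_k\|_A^2=\sum_{k=0}^\infty\binom{k+2s}{k}^2\|x_{k+1}-x_k\|_A^2\le\|B\|_A^{2s}\,\|B^{-s}e_0\|_A^2. \tag{10}
$$

*(ii) Let $w_k'\ge0$ be numbers such that $\sum_kw_k'\|e_k\|_A^2\le\|B\|_A^{2s}\|B^{-s}e_0\|_A^2$ for all such $B$ and $e_0$. Then $\liminf w_k'/w_k\le1$. If moreover $w_k'\ge w_k$ for all $k$, then $w_k'=w_k$ for all $k$.*

**Proof.** (i) Scaling $B$ does not change the errors, so let $\|B\|_A=1$. By (1) and (9),
$$
\sum_kw_k\epsilon_k\le\sum_kw_k\int R_k^2\,d\mu=Q_\nu .
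$$
In particular $\epsilon_k\to0$. The equality in (10) follows by writing $\epsilon_k=\sum_{j\ge k}(\epsilon_j-\epsilon_{j+1})$ and changing the order of summation.

(ii) The first claim follows from (7) and the asymptotics of $w_k$.

Now let $w'_k\ge w_k$ for all $k$. The choice $B=I$ shows that $w_0'=1$. Fix $j\ge1$ and take the Jacobi measure with $a=\nu+\delta$ and $b>0$. With $\psi=\Gamma'/\Gamma$, the assumed inequality gives
$$
(w_j'-w_j)\epsilon_j+\sum_{k\ge1}w_k\epsilon_k\le Q_\nu-\epsilon_0\le\int_0^1\frac{\lambda^{\delta-1}-\lambda^{a-1}}{1-\lambda}\,d\lambda=\frac1\delta+\psi(a)-\psi(1+\delta).
$$
Let $b\to0$. By (5) and Fatou's lemma,
$$
(w_j'-w_j)\frac{j!\,(j-1)!}{(a)_j(a+1)_j}+\sum_{k\ge1}\Big(\frac1k+\frac1{k+\nu}\Big)\xi_k\le\frac1\delta+\psi(a)-\psi(1+\delta), \tag{11}
$$
where
$$
\xi_k=\frac{(\nu)_k(\nu+1)_k}{(a)_k(a+1)_k},\qquad \frac{\xi_{k-1}}{\xi_k}=\Big(1+\frac{\delta}{k+\nu-1}\Big)\Big(1+\frac\delta{k+\nu}\Big).
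$$
The numbers $\xi_k$ decrease from $\xi_0=1$ to $0$. Summing their differences, we obtain
$$
\frac1\delta=\sum_{k\ge1}\Big(\frac1{k+\nu-1}+\frac1{k+\nu}+\frac{\delta}{(k+\nu-1)(k+\nu)}\Big)\xi_k .
$$
Subtract this from (11) and let $\delta\to0$, so that each $\xi_k\to1$. By dominated convergence, the series on the left tends to
$$
\sum_{k\ge1}\Big(\frac1k-\frac1{k+\nu-1}\Big)=\psi(\nu)-\psi(1).
$$
The right side has the same limit, while the coefficient of $w_j'-w_j$ has a positive limit. Hence $w_j'\le w_j$. $\square$

**Remark 1.** The last property in (ii) is the analogue of criticality for Hardy weights [11].

Since $\epsilon_k$ is nonincreasing, (10) implies
$$
\|e_k\|_A\le\binom{k+2s}{k}^{-1}\|B\|_A^s\|B^{-s}e_0\|_A .
$$
The terms with indices between $k/2$ and $k$ also show that $\|e_k\|_A=o(k^{-2s})$ for each fixed problem. For small $s$ the displayed constant is worse than the one in (3). The next theorem keeps (3) in full.

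**Theorem 4.** *Let $B$ be bounded, $s=1/2,1,3/2,\dots$ and $e_0\in R(B^s)$. Then for every $k\ge1$,*
$$
\Big(\frac{k+s}{s}\Big)^{4s}\|e_k\|_A^2+\sum_{j=0}^\infty w_j\,\|e_{k+\lceil s\rceil+j}\|_A^2\le\|B\|_A^{2s}\,\|B^{-s}e_0\|_A^2. \tag{12}
$$
*The first coefficient may be replaced by $E_{k,s}^{-2}$. The series cannot be multiplied by any constant greater than $1$.*

**Proof.** Let $\|B\|_A=1$ and $n=k+\lceil s\rceil$, and let $P\in\pi_k^1$ attain $E=E_{k,s}$. The polynomial $1-E^{-2}\lambda^\nu P^2$ is nonnegative on $[0,1]$ and has degree at most $2n$. By the Markov–Lukács theorem [17, §1.21],
$$
1-E^{-2}\lambda^\nu P^2=U^2+\lambda(1-\lambda)V^2
$$
with real polynomials $U,V$ and $\deg U\le n$. Here $U(0)^2=1$, and we may assume $U(0)=1$. Then $UR_j\in\pi^1_{n+j}$, so (1) and (9) give
$$
\sum_{j\ge0}w_j\epsilon_{n+j}\le\int U^2\lambda^{-\nu}d\mu\le Q_\nu-E^{-2}\int P^2d\mu\le Q_\nu-E^{-2}\epsilon_k .
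$$
The bound for $E$ in Theorem 1 yields (12). The last assertion follows from Theorem 3(ii), since $w_{i-n}/w_i\to1$ as $i\to\infty$. $\square$

**Example 1.** Let $\Omega\subset\mathbb R^d$ be a bounded domain. Let $\mathcal A$ be a measurable field of symmetric matrices with eigenvalues in $(0,M]$. Discretize $Au=-\operatorname{div}(\mathcal A\nabla u)$ and the preconditioner $C=-\Delta$ by the Galerkin method in any finite-dimensional subspace of $H_0^1(\Omega)$. Then $\|B\|_A\le M$ and $\|B^{-1/2}e_0\|_A=\|e_0\|_C$. Theorem 3 with $s=1/2$ reads
$$
\sum_{k=0}^\infty(2k+1)\int_\Omega\mathcal A\nabla e_k\cdot\nabla e_k\le M\int_\Omega|\nabla e_0|^2 .
$$
Neither the mesh nor a lower bound for $\mathcal A$ enters. In particular, the estimate is uniform for the anisotropic family $\mathcal A=\operatorname{diag}(1,\varepsilon)$, $0<\varepsilon\le1$, considered in [3].

## 4 The case of a possibly unbounded operator

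For $0\le k<N$, let $K_k\in\pi_k^1$ minimize $\int K^2d\rho$, and let $m_k>0$ be the minimum. The sequence $m_k$ is nonincreasing. As in (2),
$$
\int K_k\,q\,d\rho=m_k\,q(0)\qquad(\deg q\le k). \tag{13}
$$

**Proposition 2.** *For $0\le k<N$ the number $h_k=t_{k+1}-t_k$ is positive, and*
$$
P_k-P_{k+1}=h_k\lambda K_k,\qquad \epsilon_k-\epsilon_{k+1}=h_km_k. \tag{14}
$$

**Proof.** The polynomial $D=(P_k-P_{k+1})/\lambda$ has degree exactly $k$, and $D(0)=h_k$. By (2), $\int Dq\,d\rho=(\epsilon_k-\epsilon_{k+1})q(0)$ for $\deg q\le k$. Comparison with (13) shows that $D=m_k^{-1}(\epsilon_k-\epsilon_{k+1})K_k$. Evaluation at $0$ gives (14). Finally $h_k>0$, because $D\ne0$ and $\epsilon_k\ge\epsilon_{k+1}$. $\square$

**Definition 2.** The *error curve* $\mathcal E$ is the function that is affine on each $[t_k,t_{k+1}]$, satisfies $\mathcal E(t_k)=\|e_k\|_A^2$, and vanishes for $t\ge\sup_kt_k$. For $\nu>0$ put
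$$
I_\nu=\nu\int_0^\infty t^{\nu-1}\mathcal E(t)\,dt,\qquad c_\nu=\frac1{\nu+1},\qquad\gamma_\nu=\frac{\Gamma(\nu+1)^2}{(\nu+1)^\nu}.
$$

We compare $I_\nu$ with $Q_\nu$ first for $N<\infty$, and then pass to the general case through Gauss rules.

### 4.1 Finitely many eigenvalues

In this subsection $N<\infty$. Put $m_N=0$. Let $m(t)=m_k$ on $[t_k,t_{k+1})$ and $m(t)=0$ for $t\ge t_N$. By (14),
$$
\mathcal E(t)=\int_t^\infty m(u)\,du,\qquad I_\nu=\int_0^\infty t^\nu m(t)\,dt. \tag{15}
$$
Also $m(t)=\sigma((t,\infty))$, where $\sigma=\sum_{k<N}(m_k-m_{k+1})\delta_{t_{k+1}}$ is a positive measure.

The function $m$ depends nonlinearly on $\rho$. The key point is that the Stieltjes transform
$$
S(z)=\int\frac{d\rho}{\lambda+z}=\int\frac{d\mu}{1+z/\lambda}
$$
is nevertheless a maximum of linear functionals of $m$.

**Proposition 3.** *We have $Q_0=\int_0^\infty m\,dt$ and $Q_1=2\int_0^\infty t\,m\,dt$. For $z>0$,*
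$$
S(z)=\max_y\int_0^\infty m\,\big(2y'-y'^2-2z\,yy'\big)\,dt, \tag{16}
$$
*where $y$ runs over the continuous, piecewise $C^1$ functions with $y(0)=0$. Consequently, if $G\in C^1[0,\infty)$, $G(0)=1$ and $\varphi=-2GG'-G'^2$, then*
$$
\int_0^\infty m(t)\,\varphi(zt)\,dt\le S(z)\le\int_0^\infty\frac{m(t)}{(1+zt)^2}\,dt. \tag{17}
$$

**Proof.** For $j,k<N$ we have
$$
\int K_k\,d\rho=m_k,\qquad\int K_jK_k\,d\rho=m_{\max(j,k)},\qquad\int\lambda K_jK_k\,d\rho=\frac{m_k}{h_k}\,\delta_{jk}.
$$
These follow directly from (13), except for the last one with $j=k$. There we also use $h_k\lambda K_k=P_k-P_{k+1}$ and $\int P_{k+1}K_k\,d\rho=0$.

In particular, the $K_k$ form a basis of $L^2(\rho)$. Write an arbitrary $v\in L^2(\rho)$ as $v=\sum_{k<N}(y_{k+1}-y_k)K_k$ with $y_0=0$. Then
$$
\int v\,d\rho=\sum m_k(y_{k+1}-y_k),\qquad \int v^2d\rho=\sum m_k(y_{k+1}^2-y_k^2),
$$
$$
\int\lambda v^2d\rho=\sum m_k\frac{(y_{k+1}-y_k)^2}{h_k}.
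$$
The choice $y_k=t_k$ gives $v=(1-P_N)/\lambda$, which equals $1/\lambda$ on the support. This proves the formulas for $Q_0$ and $Q_1$.

Next, pointwise maximization gives
$$
S(z)=\max_v\int\big(2v-(\lambda+z)v^2\big)\,d\rho .
$$
The expression being maximized equals the integral in (16) for the piecewise affine function with $y(t_k)=y_k$. Any other $y$ with these nodal values has the same $\int my'$ and $\int myy'$, and a value of $\int my'^2$ at least as large. This proves (16).

The first inequality in (17) is the choice $y(t)=(1-G(zt))/z$. For the second, the Cauchy–Schwarz inequality gives, for every admissible $y$ and $u>0$,
$$
\int_0^u(2y'-y'^2-2zyy')\,dt\le2y(u)-\Big(\frac1u+z\Big)y(u)^2\le\frac u{1+zu}=\int_0^u\frac{dt}{(1+zt)^2}.
$$
It remains to integrate with respect to $d\sigma(u)$. $\square$

**Proposition 4.** *If $N<\infty$, then*
$$
\gamma_\nu Q_\nu\le I_\nu\le c_\nu Q_\nu\quad(0<\nu\le1),\qquad c_\nu Q_\nu\le I_\nu\le\gamma_\nu Q_\nu\quad(\nu\ge1).
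$$

**Proof.** In steps (i)–(iii) let $\nu\in(0,1)\cup(1,2)$.

(i) *A Mellin transform.* Let $f$ be bounded and continuous on $[0,\infty)$, with $f(u)=f(0)+f'(0)u+O(u^2)$ near $0$. Let $f_*(u)$ denote $f(0)$ if $\nu<1$, and $f(0)+f'(0)u$ if $\nu>1$. The integral
$$
\mathcal Mf=\int_0^\infty u^{-\nu-1}\big(f(u)-f_*(u)\big)\,du
$$
converges absolutely, and $\mathcal M[f(t\,\cdot)]=t^\nu\mathcal Mf$ for $t>0$. Integration by parts in Euler's integrals gives
$$
\mathcal M[e^{-u}]=\Gamma(-\nu),\qquad\mathcal M[(1+u)^{-1}]=\omega,\qquad\mathcal M[(1+u)^{-2}]=\omega/c_\nu,
$$
where $\omega=\Gamma(-\nu)\Gamma(\nu+1)=-\pi/\sin\pi\nu$. Hence $\mathcal MS=\omega Q_\nu$.

(ii) *The choice of $G$.* Let $p=\nu+1$ and
$$
G(u)=\frac1{\Gamma(p+1)}\int_0^\infty e^{-r-pu/r}r^p\,dr,\qquad F(u)=\frac{G''(u)}p=\frac1{\Gamma(p)}\int_0^\infty e^{-r-pu/r}r^{\nu-1}dr .
$$
The functions $G,G',F$ are bounded, and $G(u)=1-u+O(u^2)$. Integrating $\partial_r(e^{-r-pu/r}r^p)$ over $(0,\infty)$ gives $G+G'=uF$. Therefore
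$$
\varphi=G^2-(G+G')^2=1-2u+O(u^2),
$$
and $\varphi$ is bounded. The same relation gives $(u^{-p}(G+G'))'=u^{-p}G'$. It follows that $(u^{-\nu}GF)'=-u^{-\nu-1}\varphi$, that is,
$$
\int_u^\infty r^{-\nu-1}\varphi(r)\,dr=u^{-\nu}G(u)F(u)\qquad(u>0). \tag{18}
$$

Let $g(x)=e^{-x}$. The substitution $r=pu/x$ and dominated convergence show that, as $u\to0$,
$$
\int_0^\infty e^{-r}(g-g_*)(pu/r)\,r^{\nu-1}dr=(pu)^\nu\int_0^\infty e^{-pu/x}(g-g_*)(x)\,x^{-\nu-1}dx=(pu)^\nu\big(\Gamma(-\nu)+o(1)\big).
$$
The contribution of $g_*$ to $F$ is a polynomial in $u$ of degree less than $\nu$. Since $\Gamma(-\nu)p^\nu/\Gamma(p)=\omega/\gamma_\nu$, we conclude that
$$
G(u)F(u)=\ell(u)+\frac{\omega}{\gamma_\nu}u^\nu+o(u^\nu),
$$
with a polynomial $\ell$ of degree less than $\nu$.

By (18), the integral $\int_u^\infty r^{-\nu-1}(\varphi-\varphi_*)\,dr$ is therefore equal to $\omega/\gamma_\nu+o(1)$ plus a linear combination of negative powers of $u$. This integral has the finite limit $\mathcal M\varphi$ as $u\to0$, so the combination vanishes. Thus $\mathcal M\varphi=\omega/\gamma_\nu$.

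(iii) *The range $0<\nu\le2$.* By Proposition 3, all three functions of $z$ in (17) have the expansion $Q_0-Q_1z+O(z^2)$. Hence applying $\mathcal M$ preserves the inequalities. By Fubini's theorem and (15),
$$
\frac\omega{\gamma_\nu}I_\nu\le\omega Q_\nu\le\frac\omega{c_\nu}I_\nu .
$$
This is the assertion, since $\omega<0$ for $\nu<1$ and $\omega>0$ for $1<\nu<2$. The cases $\nu=1,2$ follow by continuity.

(iv) *From $\nu-1$ to $\nu$.* Let $\nu>2$. Mark with a tilde the quantities belonging to $d\tilde\mu=\lambda^{-1}d\mu$. Then $\tilde\rho=\mu$, $\tilde m_k=\epsilon_k$ and $\tilde Q_{\nu-1}=Q_\nu$.

Let $k<N$. By (2) and (13), the polynomial $P_k-(\epsilon_k/m_k)\lambda K_k\in\pi^1_{k+1}$ is $\mu$-orthogonal to all polynomials of degree at most $k$. So it equals $\tilde P_{k+1}$, and
$$
\tilde t_{k+1}=t_k+\epsilon_k/m_k .
$$
Put $T(t)=\tilde t_{k+1}$ on $[t_k,t_{k+1})$. Then $\mathcal E=(T-t)\,m$ on $[0,t_N)$. With integrals in $t$ taken over this interval, summation by parts gives
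$$
\int T^\nu m\,dt=\sum_{k<N}(\epsilon_k-\epsilon_{k+1})\,\tilde t_{k+1}^{\,\nu}=\sum_{k<N}\epsilon_k\big(\tilde t_{k+1}^{\,\nu}-\tilde t_k^{\,\nu}\big)=\nu\tilde I_{\nu-1}. \tag{19}
$$

For an upper estimate of $I_\nu$ we follow the usual proof of Hardy's inequality. From $I_\nu=\nu\int t^{\nu-1}(T-t)m\,dt$, (15), Hölder's inequality and (19),
$$
(\nu+1)I_\nu=\nu\int t^{\nu-1}T\,m\,dt\le\nu\,I_\nu^{1-1/\nu}\big(\nu\tilde I_{\nu-1}\big)^{1/\nu}.
$$
For a lower estimate, note that $T(t)=m(t)^{-1}\int_{(t,\infty)}u\,d\sigma(u)$. Jensen's inequality gives
$$
\nu\tilde I_{\nu-1}=\int T^\nu m\,dt\le\int\!\!\int_{(t,\infty)}u^\nu d\sigma(u)\,dt=\int u^{\nu+1}d\sigma(u)=(\nu+1)I_\nu .
$$
Together,
$$
\frac{\nu}{\nu+1}\,\tilde I_{\nu-1}\le I_\nu\le\frac{\nu^{\nu+1}}{(\nu+1)^\nu}\,\tilde I_{\nu-1}.
$$
The two factors are exactly $c_\nu/c_{\nu-1}$ and $\gamma_\nu/\gamma_{\nu-1}$. Induction from the interval $[1,2]$ completes the proof. $\square$

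### 4.2 The two-sided estimate in Hilbert space

**Theorem 5.** *Let $B$, bounded or not, and $e_0$ satisfy the assumptions of Section 2(a). Let $s>0$ be real and $\nu=2s$. Then*
$$
\nu\int_0^\infty t^{\nu-1}\mathcal E(t)\,dt\le\max\{c_\nu,\gamma_\nu\}\,\|B^{-s}e_0\|_A^2. \tag{20}
$$
*If $\|e_k\|_A\to0$, in particular if $B$ is bounded, then also*
$$
\nu\int_0^\infty t^{\nu-1}\mathcal E(t)\,dt\ge\min\{c_\nu,\gamma_\nu\}\,\|B^{-s}e_0\|_A^2, \tag{21}
$$
*and so the integral is finite exactly when $e_0\in R(B^s)$. For every $s>0$ both constants are best possible, even among bounded operators.*

**Proof.** (i) The case $N<\infty$ is Proposition 4, so let $N=\infty$. The error curve of $\mu^{(n+1)}$ coincides with $\mathcal E$ on $[0,t_n]$. Proposition 4 and (8) give
$$
\nu\int_0^{t_n}t^{\nu-1}\mathcal E\,dt\le\max\{c_\nu,\gamma_\nu\}\,Q_\nu .
$$
Letting $n\to\infty$ proves (20).

(ii) Let $\rho^{(n)}$ be the Gauss rule of $\rho$. Its nodes are the zeros of $P_n$. The measure $\lambda^{-1}d\rho^{(n)}$ has the same polynomials $P_0,\dots,P_n$ as $\mu$. It also has the same differences
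$$
\epsilon_k-\epsilon_n=\int\lambda^{-1}(P_k-P_n)\,d\rho\qquad(k\le n),
$$
and its $n$th error is zero. Its error curve is thus $\mathcal E-\epsilon_n$ on $[0,t_n]$ and zero afterwards. By Proposition 4,
$$
I_\nu\ge\min\{c_\nu,\gamma_\nu\}\int\lambda^{-\nu-1}d\rho^{(n)}. \tag{22}
$$

For $z>0$ we have $P_n(-z)\ge1$, and $(1-P_n(\lambda)^2/P_n(-z)^2)/(\lambda+z)$ is a polynomial of degree $2n-1$. Hence
$$
0\le\int\frac{d\rho}{\lambda+z}-\int\frac{d\rho^{(n)}}{\lambda+z}=\frac1{P_n(-z)^2}\int\frac{P_n^2\,d\rho}{\lambda+z}\le\epsilon_n .
$$
Suppose that $\epsilon_n\to0$. The measures $\rho^{(n)}$ have the same total mass as $\rho$. By Helly's theorem and the uniqueness of the Stieltjes transform, they converge vaguely to $\rho$ on $[0,\infty)$. Approximating $\lambda^{-\nu-1}$ from below by continuous functions with compact support in $(0,\infty)$, we get
$$
\liminf_{n\to\infty}\int\lambda^{-\nu-1}d\rho^{(n)}\ge Q_\nu .
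$$
Now (22) yields (21). If $B$ is bounded, then $\epsilon_n\le\int(1-\lambda/\|B\|_A)^{2n}d\mu\to0$.

(iii) If $e_0$ is an eigenvector with eigenvalue $\lambda$, then $\mathcal E(t)=\epsilon_0(1-\lambda t)_+$ and $I_\nu=c_\nu Q_\nu$.

For the model problem, (6) gives $t^a\mathcal E(t)\to\gamma_a/a$ as $t\to\infty$, uniformly in $\delta$. Also $\mathcal E\le1/\nu$. Therefore $I_\nu/Q_\nu=\delta I_\nu\to\gamma_\nu$ as $\delta\to0$. Thus neither constant can be improved. $\square$

**Remark 2.** For $s=1/2$ both constants equal $1/2$. For a convergent iteration the theorem then reads
$$
\|B^{-1/2}e_0\|_A^2=\sum_kh_k(\epsilon_k+\epsilon_{k+1}).
$$
This is the summed form of the formula in [8] for the decrease of the Euclidean error, and Theorem 5 extends it to all exponents. For $s=1$, for instance, the error curve of a convergent iteration determines $\|B^{-1}e_0\|_A^2$ up to the factor $\gamma_2/c_2=4/3$. Convergence for unbounded operators is studied in [5].

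### 4.3 Consequences

We first return to single steps and to the local norms of [3].

**Corollary 1.** *Let $s>0$, $\nu=2s$ and $e_0\in R(B^s)$.*

*(i) For $1\le k<N$,*
$$
\epsilon_k\le\Big(\frac\nu{\nu+1}\Big)^\nu\max\{c_\nu,\gamma_\nu\}\ t_k^{-\nu}\,Q_\nu .
$$
*For every $\nu>0$ this constant is smaller than the one in (4). For $\nu\ge1$ their ratio is at most $(e/4)^\nu$.*

*(ii) Let $\Lambda_n$ be the maximum of $\langle Bv,v\rangle_A/\|v\|_A^2$ on $\operatorname{span}\{e_0,\dots,B^ne_0\}$. Then*
$$
\sum_{k\le n}w_k\epsilon_k\le\Lambda_n^\nu Q_\nu .
$$
*If $2s$ is an integer and $1\le k\le n$, then (12) holds with $\Lambda_n$ in place of $\|B\|_A$, provided that the errors with index greater than $n$ are omitted.*

**Proof.** (i) Passing to $\mu^{(k+1)}$ and using (8), we may assume $N<\infty$. Then $\mathcal E$ is convex by (15). Hence $\mathcal E(t)\ge m_k(T-t)_+$, where $T=t_k+\epsilon_k/m_k$, and
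$$
I_\nu\ge\frac{\epsilon_k\,T^{\nu+1}}{(\nu+1)(T-t_k)}\ge\Big(\frac{\nu+1}\nu\Big)^\nu t_k^\nu\,\epsilon_k .
$$
The second inequality is minimization over $T>t_k$. Now apply (20).

For $\nu\le1$ the ratio of the constants is $e^\nu/(\nu+1)^{\nu+1}<1$. For $\nu\ge1$ it is $e^\nu\Gamma(\nu+1)^2/(\nu+1)^{2\nu}$, and we use $\Gamma(\nu+1)\le((\nu+1)/2)^\nu$. The latter is an equality at $\nu=1$. For $\nu>1$ it follows by comparing logarithmic derivatives, since $\psi(y)<\ln y-1/(2y)$.

(ii) The rule $\mu^{(n+1)}$ is exact on $q^2$ and $\lambda q^2$ for $\deg q\le n$, so its largest node is $\Lambda_n$. Apply Theorems 3 and 4 to this rule and use (8). $\square$

Since $\Lambda_k\le\|B|_{V_k}\|_A$, part (ii) contains Theorem 7 of [3].

Next we express the estimate through the step lengths $\alpha_k$, $0\le k<N$, of the standard CGM recursion. Let $\eta_k=\int P_k^2d\rho$ be the squared (preconditioned) residual norm. It is classical that
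$$
\epsilon_k-\epsilon_{k+1}=\alpha_k\eta_k,\qquad \frac1{m_k}=\sum_{j\le k}\frac1{\eta_j};
$$
see [8] and [17, §3.1], respectively. With $m_{-1}=\infty$, (14) gives
$$
\alpha_k=h_k\Big(1-\frac{m_k}{m_{k-1}}\Big),\qquad h_k=\alpha_k\eta_k\sum_{j\le k}\frac1{\eta_j}. \tag{23}
$$
In particular, the numbers $t_k$ are available during the iteration.

**Theorem 6.** *Let $s\ge1/2$, $e_0\in R(B^s)$ and $\tau_k=\frac12\sum_{j<k}\sqrt{\alpha_j}$. Then, whether or not $B$ is bounded,*
$$
\sum_{1\le k<N}\big(\tau_k^{4s}-\tau_{k-1}^{4s}\big)\|e_k\|_A^2\le\Gamma(2s+1)^2\,\|B^{-s}e_0\|_A^2, \tag{24}
$$
*and the constant is best possible.*

**Proof.** The first $n$ terms are the same for $\mu$ and $\mu^{(n+1)}$. By (8) we may therefore assume $N<\infty$. The left side is then $\sum_{k<N}\tau_k^{2\nu}h_km_k$.

Put $r=2\nu+2$, $f=m^{1/r}$, $f_j=m_j^{1/r}$ and $\Phi(t)=\int_0^tf$. Since $1-x^r\le r(1-x)$ on $[0,1]$, (23) gives
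$$
\alpha_j\le r\,h_jf_j\Big(\frac1{f_j}-\frac1{f_{j-1}}\Big).
$$
By the Cauchy–Schwarz inequality,
$$
4\tau_k^2\le\frac{r\,\Phi(t_k)}{f_{k-1}}\le\frac{r\,\Phi(t)}{f(t)}\qquad(t_k\le t<t_{k+1}).
$$
Since $r/(r-1-\nu)=2$, Hardy's inequality [7, Theorem 330] takes the form
$$
\int_0^\infty(\Phi/t)^r\,t^\nu dt\le2^r\int_0^\infty f^r\,t^\nu dt=2^rI_\nu .
$$
Together with Hölder's inequality for the measure $t^\nu dt$, this yields
$$
\sum_{k<N}\tau_k^{2\nu}h_km_k\le\Big(\frac r4\Big)^\nu\int_0^\infty(\Phi/t)^\nu f^{r-\nu}\,t^\nu dt\le\Big(\frac r2\Big)^\nu I_\nu=(\nu+1)^\nu I_\nu .
$$
As $\nu\ge1$, Proposition 4 gives (24).

For the model problem, (5) applied to $\mu$ and to $\rho$ gives
$$
h_k=\frac{2k+a+2}{a+1},\qquad \frac{m_k}{m_{k-1}}=\Big(\frac k{k+a+1}\Big)^2 .
$$
Hence $\alpha_k\to4$ and $\tau_k\sim k$, uniformly in $\delta$. Sharpness now follows from (7). $\square$

**Example 2.** Let $B$ be compact, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots$, and put $g_k=(\lambda_1\cdots\lambda_k)^{1/k}$. The leading coefficient of $P_k$ has modulus $\alpha_0\cdots\alpha_{k-1}=\prod_j\theta_{j,k}^{-1}$. By the minimax principle this is at least $g_k^{-k}$. The arithmetic–geometric mean inequality gives $\tau_k\ge k/(2\sqrt{g_k})$. So, for $s\ge1/2$ and $e_0\in R(B^s)$, (24) implies
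$$
\sum_{1\le k<N}\Big(\frac{k^2}{4g_k}\Big)^{2s}\|x_{k+1}-x_k\|_A^2\le\Gamma(2s+1)^2\,\|B^{-s}e_0\|_A^2 .
$$
One of the examples in [3] is the inverse of the Dirichlet Laplacian on a bounded domain in $\mathbb R^d$. There $g_k=O(k^{-2/d})$, and the tails of the series give
$$
\|e_k\|_A=o\big(k^{-2s(1+1/d)}\big),
$$
whereas (3) gives $O(k^{-2s})$. The gain in the exponent caused by eigenvalue decay is a known effect [6, 13]. Here it comes in summed form and with an explicit constant.

## 5 Conclusions

For a bounded operator, the generalized condition number controls a weighted sum of all the squared errors of the CGM, with explicit weights that cannot be increased. For integer $2s$, the earlier single-step estimate is the first term of a stronger inequality with the same right side.

When progress is measured by the sum of the reciprocal Ritz values, the norm of the operator is no longer needed. For a convergent iteration the estimate then becomes an equivalence, and both of its best constants have been determined for every $s>0$. The constants do not depend on the dimension, so they apply uniformly to discretized problems.
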